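\documentclass[conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Pointwise Proof of a Reverse Jensen Inequality with Application to Mutual Information Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Jensen inequality bounds the expectation of a concave function from above, whereas many problems in information theory call for a bound from below. Wunder, Gro\ss, Fritschek, and Schaefer obtained such a bound in terms of a ratio of moments by combining a truncation with the H\"older and Markov inequalities. We show that it is enough to take the expectation of one elementary pointwise inequality. The proof covers every exponent $p>1$, needs no further assumption, and gives a better bound. We also determine the best constant in the improved bound and draw the consequences for the logarithm, for products, and for mutual information.
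\end{abstract}

\section{Introduction}
The Jensen inequality is the standard means of exchanging an expectation and a nonlinear function. For a concave function $f$ and an integrable random variable $X$ it reads
\begin{equation}
\label{eq:jensen}
\E[f(X)]\leq f(\E[X]).
\end{equation}
In \cite{WGFS}, Wunder, Gro\ss, Fritschek, and Schaefer showed that \eqref{eq:jensen} can be reversed for non-negative $f$ and $X$, up to a rescaling governed by the moments of $X$. This is their main result \cite[Lemma~1]{WGFS}, and its logarithmic form \cite[Th.~1]{WGFS} underlies their estimator of mutual information (MI). In this paper, we derive both from the observation that
\[
f(ut)\geq (u-u^p)f(t)\qquad (u,t\geq0,\ p>1).
\]

Earlier converses of \eqref{eq:jensen} can be found in, e.g., \cite{BDP,Dragomir}. According to \cite{WGFS}, the case $p=2$ of the present one goes back to \cite{WSJ}. In \cite{WGFS}, $X$ is truncated at a level $t$, the function is compared with its chord, and the tail term $\E[X\mathbb{I}\{X>t\}]$ is estimated by the H\"older inequality followed by the Markov inequality. In \cite{Merhav}, see also \cite[Sec.~5.5]{MW}, the truncation and the chord are kept, and the tail term is treated by the Chernoff and Chebyshev--Cantelli methods. This requires a moment generating function or a variance and aims at bounds that are tight for concentrated $X$. We take the chord from these works. Comparing a function with a combination of powers before integrating is a classical device as well. The closest instance we know is the bound on a minimum used by Chen and Shao \cite[Eq.~(2.11)]{CS} for normal approximation. Our contribution is to notice that a crude comparison of this kind, made directly for $f$, replaces both the truncation and the tail estimate.

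The remainder is organized in three parts. Section~\ref{sec:rji} begins with the complete proof of the main result and continues with its refinement and consequences. Section~\ref{sec:mi} treats the MI bound, and Section~\ref{sec:conclusion} discusses the scope of the argument.

\section{Reverse Jensen Inequalities}
\label{sec:rji}

\subsection{Concave Functions}

Throughout, $X\geq0$ has mean $\mu\in(0,\infty)$, so that the moment ratio $b=b(p):=\E[X^p]/\mu^p\in[1,\infty]$ is defined for $p>1$. We write $q=p/(p-1)$ and, for $a>0$,
\[
\zeta_b(a):=\sup_{p>1}\frac{\big[1-b(p)^{1/p}a^{-1/q}\big]^+}{a}.
\]
The main result of \cite{WGFS} is the following.

\begin{lemma}
\label{lem:main}
If $f:\R_0^+\to\R_0^+$ is concave with $f(0)=0$, then
\[
f(\mu)\geq\E[f(X)]\geq\sup_{a>0}f(a\mu)\,\zeta_b(a).
\]
\end{lemma}

\begin{remark}
The range $a>0$ contains the range $a>b$ stated in \cite{WGFS}. Admitting $p=1$ or $p=\infty$ would not change $\zeta_b$, since the first contributes zero and the second a limit of the other terms.
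\end{remark}

\begin{proof}
The upper bound is \eqref{eq:jensen}. For the lower bound, fix $a>0$ and $p>1$ and put $r=b^{1/p}a^{-1/q}$. As $f\geq0$, we may assume $r<1$. For all $u,t\geq0$,
\begin{equation}
\label{eq:pointwise}
f(ut)\geq(u-u^p)f(t).
\end{equation}
Indeed, for $u\leq1$ concavity gives $f(ut)\geq uf(t)$, and for $u>1$ the right-hand side is at most zero. Taking expectations with $t=a\mu$ and $u=X/t$ gives
\begin{equation}
\label{eq:strong}
\E[f(X)]\geq\Big(\frac1a-\frac{b}{a^p}\Big)f(a\mu)=\frac{1-r^p}{a}f(a\mu).
\end{equation}
Since $r^p\leq r$, the lemma is proved.
\end{proof}

The intermediate bound \eqref{eq:strong} is strictly larger than the bound of \cite{WGFS} for the same $a$ and $p$ whenever the latter is positive. If $X\leq a\mu$, then only $u\leq1$ occurs and the term $u^p$ can be omitted. This gives $\E[f(X)]\geq f(a\mu)/a$, which is the bound of \cite[Lemma~2]{WGFS}.

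The next lemma is an optional refinement. It uses the constant of \cite[Eq.~(2.11)]{CS}, whose derivation we include.

\begin{lemma}
\label{lem:sharp}
Let $f$ be as in Lemma~\ref{lem:main}, let $b=b(p)<\infty$, and put $\kappa_p=(p-1)^{p-1}/p^p$. Then, for all $a>0$,
\begin{equation}
\label{eq:sharp}
\E[f(X)]\geq\Big(\frac1a-\kappa_p\frac{b}{a^p}\Big)f(a\mu).
\end{equation}
For each given $p>1$ and $b\geq1$, this statement fails with any smaller constant in place of $\kappa_p$.
\end{lemma}

\begin{proof}
A non-negative concave function on $\R_0^+$ is non-decreasing, so $f(ut)\geq\min\{u,1\}f(t)$. The function $u-\kappa_pu^p$ has derivative $1-(u/q)^{p-1}$ and attains its maximum $1$ at $u=q$. Hence
\begin{equation}
\label{eq:min}
\min\{u,1\}\geq u-\kappa_pu^p,
\end{equation}
with equality at $u=0$ and $u=q$. Taking expectations as before yields \eqref{eq:sharp}.

For optimality, put $m=b^{1/(p-1)}$, and let $X=m$ with probability $1/m$ and $X=0$ otherwise. Then $\mu=1$ and $\E[X^p]=b$. Choose $a=m/q$ and $f(x)=\min\{x/a,1\}$. Since $X/a\in\{0,q\}$, equality holds in \eqref{eq:min} and thus in \eqref{eq:sharp}.
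\end{proof}

\begin{example}
\label{ex:two}
Let $p=2$ and $a=2b$. The factor in front of $f(a\mu)$ given by the $p=2$ term of $\zeta_b(a)$, by \eqref{eq:strong}, and by \eqref{eq:sharp} is, respectively,
\[
\frac{2-\sqrt2}{4b}\approx\frac{0.146}{b},\qquad\frac{1}{4b},\qquad\frac{7}{16b}.
\]
\end{example}

\subsection{Convex Functions}
The convex versions follow by the two substitutions of \cite[Lemmas~3 and~4]{WGFS}. Let $g:\R_0^+\to\R_0^+$ be convex.

Suppose first that $g$ is strictly increasing with $g(0)=0$ and $\E[g(X)]<\infty$. Lemma~\ref{lem:main} for the concave function $g^{-1}$ and the variable $g(X)$ gives $\mu\geq\zeta\,g^{-1}(a\E[g(X)])$, where $\zeta=\zeta_b(a)$ is formed from the moments of $g(X)$. For $\zeta>0$, this means
\[
a\,\E[g(X)]\leq g(\mu/\zeta).
\]

If instead $g$ is decreasing and $x\geq0$, we apply Lemma~\ref{lem:main} to $f(z)=g(x)-g(x+z)$. With $\zeta=\zeta_b(a)$ formed from the moments of $X$, we get
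\[
\E[g(x+X)]\leq\zeta\,g(x+a\mu)+(1-\zeta)\,g(x).
\]

\subsection{Special Functions}

\subsubsection{The log-function}
The inequalities of \cite[Th.~1]{WGFS} are Lemma~\ref{lem:main} for a single function. We state them together with the exact size of the gap between the two bounds.

\begin{theorem}
\label{thm:log}
Let $X>0$, and let $a>0$ be such that $\zeta=\zeta_b(a)$ is non-zero. Then $\log\mu\leq M\leq U$, where
\begin{align*}
M&:=\frac1\zeta\,\E\bigg[\log\frac{1+X}{(1/\mu+a)^{\zeta}}\bigg],\\
U&:=\frac1\zeta\log(1+\mu)+\log\frac{\mu}{1+a\mu}.
\end{align*}
If $\mu$ varies while $a$ and the law of $Y=X/\mu$, and hence $\zeta$, stay fixed, then
\begin{equation}
\label{eq:gap}
\sup_{\mu>0}\,(U-M)=\frac1\zeta\,\E[-\log Y].
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:main} with $f(x)=\log(1+x)$ gives
\[
\log(1+a\mu)\leq\frac1\zeta\,\E[\log(1+X)]\leq\frac1\zeta\log(1+\mu).
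\]
Subtracting $\log(1/\mu+a)$ yields $\log\mu\leq M\leq U$.

For \eqref{eq:gap}, note that $\E[-\log Y]\in[0,\infty]$ because $-\log Y\geq1-Y$. With $\lambda=\mu/(1+\mu)$, concavity of the logarithm gives
\[
\zeta(U-M)=\E[-\log(1-\lambda+\lambda Y)]\leq\lambda\,\E[-\log Y],
\]
which proves ``$\leq$''. The integrand in the middle is at least $-Y$ and tends to $-\log Y$ as $\mu\to\infty$, so Fatou's lemma proves ``$\geq$''.
\end{proof}

\begin{remark}
In \cite[Th.~1]{WGFS}, an unspecified difference in this chain is said to be bounded uniformly in $\mu$. By \eqref{eq:gap}, this holds for $U-M$ exactly when $\E[\log Y]>-\infty$. The condition cannot be dropped: it fails for the bounded variable $Y=e^{-1/V}/\E[e^{-1/V}]$ with $V$ uniform on $(0,1)$. The other two differences are never bounded. Indeed, $\zeta>0$ forces $a>1$ and thus $\zeta\leq1/a<1$, and Fatou's lemma gives
\[
\liminf_{\mu\to\infty}\frac{M-\log\mu}{\log\mu}\geq\frac1\zeta-1>0.
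\]
\end{remark}

\subsubsection{Product-type functions}
For $z=(z_1,\dots,z_n)$ with all $z_i\geq1$, let $\bar z$ be the arithmetic mean and $s_z=\max_iz_i/\bar z$ the spread. In \cite[Th.~2]{WGFS}, the next result is stated without proof and with the exponent
\[
C(s)=\max_{c>0}\frac1c\bigg(1-\sqrt{\frac{1+s}{c}}\bigg)=\frac{4}{27(1+s)}
\]
in place of $1/s$. Since $C(s)<1/s$ and the means are at least one, our version implies that one.

\begin{theorem}
For $x_1,\dots,x_n\geq1$ and $y_1,\dots,y_n\geq1$,
\[
\frac{\bar x^{1/s_x}}{\bar y}\leq\bigg(\prod_{i=1}^n\frac{x_i}{y_i}\bigg)^{1/n}\leq\frac{\bar x}{\bar y^{1/s_y}}.
\]
\end{theorem}

\begin{proof}
Let $G_z$ be the geometric mean of $z$. By convexity of $t\log t$ and because $\log z_i\geq0$,
\[
\bar z\log\bar z\leq\frac1n\sum_{i=1}^nz_i\log z_i\leq s_z\bar z\log G_z.
\]
Together with the inequality of arithmetic and geometric means, this gives $\bar z^{1/s_z}\leq G_z\leq\bar z$. Apply these bounds to the numerator and the denominator of $G_x/G_y$.
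\end{proof}

\section{Estimation of Mutual Information}
\label{sec:mi}
Let $\mathbb{P}$ be the joint law of two random variables, $\mathbb{Q}$ the product of its marginals, and $I=D_{\mathrm{KL}}(\mathbb{P}\|\mathbb{Q})$ their MI. The Donsker--Varadhan inequality, on which the neural estimator of \cite{MINE} is built, states that
\[
I\geq\E_{\mathbb{P}}[T]-\log\mu,\qquad\mu=\E_{\mathbb{Q}}[e^T],
\]
for every $\mathbb{P}$-integrable real function $T$ with $\mu<\infty$.

Assume that $b=\E_{\mathbb{Q}}[e^{2T}]/\mu^2$ is finite, and let $a>b/4$. Lemma~\ref{lem:sharp} with $p=2$, $f(x)=\log(1+x)$, and $X=e^T$ bounds $\log(1+a\mu)$ from above. Subtracting $\log(1/\mu+a)$ as in Theorem~\ref{thm:log}, we obtain
\begin{align*}
I\geq{}&\E_{\mathbb{P}}[T]+\log\Big(\frac1\mu+a\Big)\\
&-\frac{a}{1-b/(4a)}\,\E_{\mathbb{Q}}\big[\log(1+e^T)\big].
\end{align*}
For $a>b$, this implies the bound behind the estimator implemented in \cite[Sec.~IV]{WGFS}, which has the larger coefficient $a/(1-\sqrt{b/a})$. At $a=2b$, the coefficient drops from about $6.83\,b$ to $16b/7\approx2.29\,b$, cf.\ Example~\ref{ex:two}. This comparison concerns exact expectations. We make no claim about finite samples or training behavior.

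\section{Discussion and Conclusions}
\label{sec:conclusion}
The reverse Jensen inequality of \cite{WGFS} follows from the expectation of \eqref{eq:pointwise} and the fact that $r^p\leq r$ on $[0,1]$. The only properties of the expectation that enter the lower bound are linearity and monotonicity. The argument also shows what the passage through the H\"older and Markov inequalities costs: it replaces the relative loss $r^p$ in \eqref{eq:strong} by its $p$-th root. Lemma~\ref{lem:sharp} gives the best constant for bounds of the form \eqref{eq:sharp}. When $X$ is known to concentrate around its mean, bounds of a different form, such as those in \cite{Merhav,MW}, can be tighter.

\begin{thebibliography}{9}
\bibitem{WGFS}
G.~Wunder, B.~Gro\ss, R.~Fritschek, and R.~F. Schaefer, ``A reverse Jensen inequality result with application to mutual information estimation,'' arXiv:2111.06676, 2021.

\bibitem{BDP}
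I.~Budimir, S.~S. Dragomir, and J.~Pe\v{c}ari\'c, ``Further reverse results for Jensen's discrete inequality and applications in information theory,'' \emph{J. Inequal. Pure Appl. Math.}, vol.~2, no.~1, Art.~5, 2001.

\bibitem{Dragomir}
S.~S. Dragomir, ``Some reverses of the Jensen inequality with applications,'' \emph{Bull. Aust. Math. Soc.}, vol.~87, no.~2, pp.~177--194, 2013.

\bibitem{WSJ}
G.~Wunder, J.~Schreck, and P.~Jung, ``Nearly doubling the throughput of multiuser MIMO systems using codebook tailored limited feedback protocol,'' \emph{IEEE Trans. Wireless Commun.}, vol.~11, no.~11, pp.~3921--3931, 2012.

\bibitem{Merhav}
N.~Merhav, ``Reversing Jensen's inequality for information-theoretic analyses,'' \emph{Information}, vol.~13, no.~1, Art.~39, 2022.

\bibitem{MW}
N.~Merhav and N.~Weinberger, ``A toolbox for refined information-theoretic analyses with applications,'' arXiv:2406.00744, 2024.

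\bibitem{CS}
L.~H.~Y. Chen and Q.-M. Shao, ``Normal approximation for nonlinear statistics using a concentration inequality approach,'' \emph{Bernoulli}, vol.~13, no.~2, pp.~581--599, 2007.

\bibitem{MINE}
M.~I. Belghazi \emph{et al.}, ``Mutual information neural estimation,'' in \emph{Proc. 35th Int. Conf. Machine Learning}, Stockholm, Sweden, 2018.
\end{thebibliography}

\end{document}
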